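# The limit distribution of the nodes of sampling-based quadrature rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** An implicit quadrature rule is obtained from $K$ random samples by discarding all but $D+1$ of them, while positive weights preserve the sample moments up to degree $Q$. Many such rules can be extracted from the same samples. It is proved that, with high probability, all of them have the same asymptotic distribution of nodes, namely the pluripotential equilibrium measure of the sampled region. This holds for every convex body in every dimension and for every strategy of discarding samples, provided that $K/D\to\infty$ and $\log K=o(Q)$. For uniform samples on a cube both conditions are also necessary. On the cube the distance to the limit is at most of order $\sqrt{\log K/Q}$ once $K\ge D^5$. As a consequence, the nodes of the adaptive Bayesian quadrature rule of van den Bos, Sanderse, and Bierbooms have a limit distribution that does not depend on the data. For a Gaussian posterior the nodes fill a ball of $\sqrt{2\log(K/D)}$ standard deviations and are densest at its boundary.

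## 1 Introduction

Predictions with a calibrated computer model are integrals with respect to a posterior, and every node of a quadrature rule for these integrals costs one run of the model. If the posterior is only accessible through samples, a rule can be constructed by Carathéodory reduction: samples are removed and the remaining ones are reweighted such that a prescribed set of sample moments is preserved. This construction is known as the implicit quadrature rule [10], recombination [15], Carathéodory–Tchakaloff subsampling [17], or pruning [4]. Van den Bos, Sanderse, and Bierbooms [9] apply it to successive approximations of a posterior in order to adapt the rule to the data.

The reduction involves a free choice in every step, so it is natural to ask where the surviving samples are located. In [9] it is argued that they become dense. Clustering near the boundary was observed in univariate experiments in [10], and visibly different patterns were obtained with different solvers in [17]. Recent work establishes when random nodes carry a positive rule [5, 16]. To our knowledge the limit distribution of the nodes that survive the reduction has not been studied.

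The classical theory suggests that there is no unique limit. Bloom, Lubinsky, and Stahl [7] showed that the limit distributions of positive interpolatory rules on an interval are exactly the averages of the arcsine distribution and an arbitrary probability measure. Hence positivity and exactness locate only half of the nodes.

In $d$ dimensions the known arguments locate a fraction $2^{-d}$. The compression of degree $2k$ of a polynomial mesh is a mesh of degree $k$ [17], so it contains a set of approximate Fekete points of degree $k$, and these follow the equilibrium measure [8]. Huang [14, Corollary 14.2] obtains equidistribution of all nodes of a positive rule of degree $2k$, but assumes that their number is asymptotically the dimension of the polynomials of degree $k$. A rule obtained by Carathéodory reduction has about $2^d$ times as many nodes.

The purpose of this article is to locate all of them. It turns out that the freedom found in [7] is not available to a rule that is extracted from subexponentially many samples. The idea is as follows. The sample moments must lie in the convex hull of the moment vectors of the nodes. If the nodes do not follow the equilibrium measure, the volume of this hull is so small that the random sample moments miss it, even after all possible sets of nodes have been tried.

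Notation and cited results are collected in Section 2. The main results are stated in Section 3 and convergence is proved in Section 4. Section 5 treats three cases: the adaptive rule of [9], a Gaussian posterior, and the uniform distribution, for which the conditions on the number of samples are shown to be necessary. Conclusions are drawn in Section 6.

## 2 Preliminaries

### 2.1 Implicit quadrature rules

The dimension $d\ge1$ is fixed and $\mathbb P_m$ denotes the $d$-variate polynomials of degree at most $m$. Let $\Phi_D$ be a space of dimension $D+1$ with $\mathbb P_Q\subset\Phi_D\subsetneq\mathbb P_{Q+1}$ and $Q\ge3$. The graded lexicographic spaces of [9] are of this form, and so are their images under an affine change of variables. Throughout,
$$m=Q-1,\qquad n=\dim\mathbb P_m=\binom{m+d}{d}.$$
Notice that $n\le D$ and $D+1-n=\mathcal O(n/m)$.

Let $Y=\{y_1,\dots,y_K\}$ be independent samples from a bounded probability density $\rho$ on $\mathbb R^d$. Let $X$ be a fixed finite set, possibly empty, of points where the model has been evaluated before. An *implicit quadrature rule* is a set $S\subset X\cup Y$ of at most $D+1$ nodes, with weights $w_x>0$, such that
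$$\sum_{x\in S}w_x\,\varphi(x)=\mathcal I_K\varphi:=\frac1K\sum_{k=1}^K\varphi(y_k)\quad\text{for all }\varphi\in\Phi_D. \tag{1}$$
Such a rule exists by Carathéodory's theorem, and its weights sum to one. Every output of the algorithm of [9, Section 3.2] is of this form once the nodes with zero weight are left out. The same holds for every basic feasible solution of (1).

The distribution of the nodes is $\nu_S=(\#S)^{-1}\sum_{x\in S}\delta_x$. Probability measures are compared by
$$\operatorname{dist}(\nu,\nu')=\sup\Big\{\int u\,\mathrm d\nu-\int u\,\mathrm d\nu' : |u|\le1,\ \operatorname{Lip}(u)\le1\Big\}.$$
This distance metrizes weak convergence, and on a bounded set it is equivalent to the Wasserstein distance $W_1$.

### 2.2 Fekete points and the equilibrium measure

For $n$ points $T=\{x_1,\dots,x_n\}$ and a convex body $\Omega$ (a compact convex set with non-empty interior), define
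$$\Delta(T)=\big|\det(x_j^\alpha)_{|\alpha|\le m,\ 1\le j\le n}\big|,\qquad \Delta^*(\Omega)=\max_{T\subset\Omega}\Delta(T).$$
The determinant is homogeneous of degree at most $mn$, so
$$\Delta(tT)\ge t^{mn}\Delta(T)\quad\text{for }0<t\le1. \tag{2}$$

The maximizers are called Fekete points. By the theorem of Berman, Boucksom, and Witt Nyström [6], their distributions converge weakly for $m\to\infty$ to a probability measure $\mu_\Omega$, the pluripotential equilibrium measure of $\Omega$. Its density is $\prod_i\pi^{-1}(1-(x^{(i)})^2)^{-1/2}$ for the cube $[-1,1]^d$, and is proportional to $(1-|x|^2)^{-1/2}$ for the unit ball [3]. Here $x^{(i)}$ is the $i$-th coordinate of $x$.

### 2.3 Polynomial inequalities and sampling

Let $F$ be a convex body with volume $|F|$, let $p\in\mathbb P_k$ with $k\ge1$, and let $\|p\|_F=\max_F|p|$. Four known estimates are needed.

Firstly, the Markov inequality [18] and the Nikolskii inequality that follows from it read
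$$\|\nabla p\|_F\le C_Fk^2\|p\|_F,\qquad \|p\|_F\le C_d\,k^{2d}\,\frac1{|F|}\int_F|p|\,\mathrm dx. \tag{3}$$

Secondly, if $F$ contains the unit ball, then Chebyshev's growth inequality on the line through $0$ and $x$ gives
$$|p(x)|\le(2|x|)^k\|p\|_F\quad\text{for }|x|\ge1. \tag{4}$$

Thirdly, suppose that $|p|\le1$ on $F$ outside a set of volume at most $\lambda|F|$, with $\lambda\le4^{-d}$. The Remez inequality of Brudnyi and Ganzburg [11] then yields
$$\|p\|_F\le\Big(\frac{1+\lambda^{1/(2d)}}{1-\lambda^{1/(2d)}}\Big)^k\le\exp\big(3k\lambda^{1/(2d)}\big). \tag{5}$$

Finally, the sets $\{p>1\}$ with $p\in\mathbb P_m$ have Vapnik–Chervonenkis dimension at most $n$. Consider $L\ge n$ independent and identically distributed points. By the relative deviation inequality [1] and Sauer's lemma, every such set of probability at least $\lambda/2$ contains at least $\lambda L/4$ of the points, except on an event of probability at most
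$$4(2eL/n)^n e^{-\lambda L/32}. \tag{6}$$

## 3 Distribution of the nodes of an implicit quadrature rule

Let $\Omega$ be a convex body with the origin in its interior. The quantity of interest is the worst case over all rules that can be extracted from the samples:
$$e_D=\max\big\{\operatorname{dist}(\nu_S,\mu_\Omega): S\text{ is the nodal set of an implicit quadrature rule}\big\}.$$
The number $K$, the density $\rho$, and the set $X\subset\Omega$ may all depend on $D$.

**Theorem 1.** *Assume that for $D\to\infty$:*

- *(A1) $\log(K+\#X+\|\rho\|_\infty)=o(Q)$;*
- *(A2) $(K/D)\inf_{t\Omega}\rho\to\infty$ for every $0<t<1$;*
- *(A3) $(K/D)\int_{\mathbb R^d\setminus t\Omega}|x|\,\rho(x)\,\mathrm dx\to0$ for every $t>1$.*

*Then for every $\varepsilon>0$ there is a $c=c(\varepsilon,\Omega)>0$ such that $\Pr(e_D>\varepsilon)\le e^{-cD}$ for all $D\ge D_0$. The threshold $D_0$ depends only on $\varepsilon$, $\Omega$, and the rates in (A1)–(A3).*

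Assumptions (A2) and (A3) identify $\Omega$ as the region where the samples outnumber the nodes. Apart from this region, no feature of $\rho$ affects the limit. If $\rho$ is a fixed bounded density on $\Omega$ that is continuous and positive in the interior, and $X=\emptyset$, the assumptions reduce to $K/D\to\infty$ and $\log K=o(Q)$.

On the cube the convergence can be quantified.

**Theorem 2.** *Let $\Omega=[-1,1]^d$. Assume that $\kappa^{-1}\le\rho\le\kappa$ on $\Omega$, that $\rho=0$ elsewhere, and that $K\ge\max(D^5,\#X)$. Then with probability at least $1-2e^{-n}$,*
$$e_D\le C(d,\kappa)\sqrt{\frac{\log K}{Q}}.$$

Moreover, the range of $K$ in Theorem 1 cannot be enlarged in any dimension.

**Theorem 3.** *Let $\rho$ be uniform on $\Omega=[-1,1]^d$, let $\Phi_D=\mathbb P_Q$, and let $X=\emptyset$. Then $e_D\to0$ in probability for $Q\to\infty$ if and only if $K/D\to\infty$ and $\log K=o(Q)$.*

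Theorems 1 and 2 are proved in Section 4, and Theorem 3 in Section 5.3.

## 4 Convergence analysis

The analysis has three components. Firstly, the *discarded* samples always contain $n$ points with an almost maximal determinant (Section 4.1). Secondly, the determinant of the nodes cannot be much smaller than that of discarded samples (Section 4.2), which is the main step. Thirdly, an almost maximal determinant fixes the distribution (Section 4.3). These are combined in Section 4.4.

After a dilation it may be assumed that $\Omega$ contains the unit ball and is contained in the ball of radius $R$ around the origin. The samples are almost surely distinct and disjoint from $X$, which is used without further mention.

### 4.1 The determinant of the discarded samples

The first lemma rests on a Remez inequality for a random finite set. Deterministic inequalities of this type are due to Yomdin [19], and the extraction of a large determinant from a norming set is as in [8].

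**Lemma 1.** *Let $F$ be a convex body with $\rho\ge\theta/|F|$ on $F$. Put $L=\lceil\theta K/2\rceil$ and $\xi=3(D/L)^{1/(4d)}$. If $L/D$ exceeds a constant that depends only on $d$, then the following holds with probability at least $1-e^{-n}$. For every set $S$ of at most $D+1$ points there are $n$ points $T\subset(Y\cap F)\setminus S$ with*
$$\Delta(T)\ge n^{-n}e^{-\xi mn}\Delta^*(F).$$

*Proof.* The density $\rho$ is a mixture in which the uniform distribution on $F$ has weight $\theta$. By the Chernoff bound, at least $L$ samples come from this component, except with probability $e^{-\theta K/8}$. Apply (6) to the first $L$ of them, with $\lambda=(D/L)^{1/2}$. The total probability of failure is at most
$$e^{-\theta K/8}+4\exp\Big(D\log\frac{2eL}D-\frac D{32}\sqrt{\frac LD}\Big).$$
For sufficiently large $L/D$ this is at most $e^{-n}$, and moreover $\lambda L/4>D+1$ and $\lambda\le4^{-d}$.

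Now let $S$ be given, put $Y'=(Y\cap F)\setminus S$, and let $p\in\mathbb P_m$ satisfy $|p|\le1$ on $Y'$. The sets $\{p>1\}\cap F$ and $\{-p>1\}\cap F$ contain at most $D+1$ samples each, so their volumes are less than $\lambda|F|/2$. By (5), $\|p\|_F\le e^{\xi m}$.

In particular no non-zero $p\in\mathbb P_m$ vanishes on $Y'$, so a set $T\subset Y'$ that maximizes $\Delta$ has $\Delta(T)>0$. By maximality its Lagrange polynomials $l_1,\dots,l_n$ are bounded by one on $Y'$, and hence by $e^{\xi m}$ on $F$. If $z_1,\dots,z_n$ are Fekete points of $F$, then
$$\Delta^*(F)=\Delta(T)\,|\det(l_i(z_j))|\le\Delta(T)\,n!\,e^{\xi mn}.\qquad\square$$

### 4.2 The determinant of the nodes

Consider the map $\psi:\mathbb R^d\to\mathbb R^n$ with components
$$\psi_\alpha(x)=\frac{x^{(1)}x^\alpha}{\alpha_1+1},\qquad|\alpha|\le m.$$
These components belong to $\mathbb P_Q$, so (1) applies to them. Their derivatives with respect to the first coordinate are the monomials $x^\alpha$. Hence a sum of $n$ values of $\psi$ has a Vandermonde determinant as its Jacobian. This change of variables is familiar from Fourier restriction to curves [13].

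For a finite set $S$, let $M(S)$ be the largest value of $|\det(\psi(x))_{x\in S'}|$ over all subsets $S'\subset S$ of $n$ points, with $M(S)=0$ if $\#S<n$. Taking common factors out of the rows and columns shows that
$$|\det(\psi(x))_{x\in S'}|\le\Delta(S')\prod_{x\in S'}|x|. \tag{7}$$

**Lemma 2.** *Put*
$$\Lambda=(K+\#X+1)^{D+1}\big(2eK^2Q\,(2R)^{d-1}\|\rho\|_\infty\big)^n.$$
*With probability at least $1-e^{-n}$, the inequality $\Delta(T)\le\Lambda M(S)$ holds for the nodal set $S$ of every implicit quadrature rule and all sets $T\subset(Y\cap\Omega)\setminus S$ of $n$ points.*

*Proof.* Fix a candidate for $S$, i.e. a subset of $X$ and a set of sample indices with at most $D+1$ elements together. Also fix a set $J$ of $n$ other sample indices, and let $T=\{y_j:j\in J\}$. There are at most $(K+\#X+1)^{D+1}K^n$ such choices.

Condition on all samples with index outside $J$, which determines $S$. If $S$ carries a rule, then (1) implies
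$$\sum_{j\in J}\psi(y_j)\in G:=K\operatorname{conv}\psi(S)-\sum_{k\notin J}\psi(y_k). \tag{8}$$
The set $G$ does not depend on $T$, and its volume satisfies
$$|G|\le(2K)^nM(S). \tag{9}$$
To see this, notice that $G$ lies in a hyperplane if $M(S)=0$. Otherwise, take as a basis $n$ vectors $\psi(x)$ that attain $M(S)$. By Cramer's rule all points of $\psi(S)$ have coordinates in $[-1,1]$ with respect to this basis.

Write $y_j=(s_j,y_j')$ with $s_j\in\mathbb R$ and $y_j'\in\mathbb R^{d-1}$. For fixed $(y_j')_{j\in J}$, the map $h(s)=\sum_{j\in J}\psi(s_j,y_j')$ from $\mathbb R^n$ to $\mathbb R^n$ is polynomial of degree at most $Q$, and $|\det h'(s)|=\Delta(T)$. By Bézout's theorem every point has at most $Q^n$ preimages at which $h'$ is non-singular. The area formula therefore gives
$$\int_{h^{-1}(G)}\Delta(T)\,\mathrm ds\le Q^n|G|.$$

Let $\mathcal B$ be the event that $T\subset\Omega$ and that (8) holds. The joint density of $T$ is at most $\|\rho\|_\infty^n$. Integrating over $y_j'\in[-R,R]^{d-1}$ and using (9), the conditional expectation is bounded by
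$$\mathbb E[\Delta(T)\mathbf 1_{\mathcal B}]\le bM(S),\qquad b=\big(2KQ(2R)^{d-1}\|\rho\|_\infty\big)^n.$$
Hence the probability that $\mathcal B$ occurs and $\Delta(T)>\Lambda M(S)$ is at most $b/\Lambda$. If $M(S)=0$ it is zero. The sum of these probabilities over all choices of $S$ and $J$ is at most $e^{-n}$. $\square$

Notice that $\log\Lambda\le Cn\log(K+\#X+\|\rho\|_\infty+Q)$. In the next section it is shown that a wrong distribution reduces the logarithm of the determinant by a multiple of $Qn$. The comparison of these two quantities is the origin of (A1).

### 4.3 From determinants to distributions

Let $\sigma$ be a probability measure on $\Omega$ with a density that is bounded below by a positive constant. Let $p_1,\dots,p_n$ be an orthonormal basis of $\mathbb P_m$ in $L^2(\sigma)$, and put $\mathrm d\beta_m=n^{-1}\sum_jp_j^2\,\mathrm d\sigma$.

The following lemma is auxiliary. Its proof combines the perturbation of the weight used in [6, 12] with a standard variance estimate for orthogonal polynomial ensembles (cf. [2]).

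**Lemma 3.** *If $n$ points $S\subset\Omega$ satisfy $\Delta(S)\ge e^{-\eta mn}\Delta^*(\Omega)$, then*
$$\operatorname{dist}(\nu_S,\beta_m)\le C(\Omega,\sigma)\Big(\eta+\frac{\log m}m\Big)^{1/2}.$$

*Proof.* Let $\operatorname{Lip}(u)\le1$, put $\mathrm d\sigma_t=e^{tu}\mathrm d\sigma$, and let $f(t)=\log\int_{\Omega^n}\Delta^2\,\mathrm d\sigma_t^{\otimes n}$. Then $f(0)\le2\log\Delta^*(\Omega)$. By Andréief's identity, $f(t)$ equals, up to an additive constant, the logarithm of the Gram determinant of $p_1,\dots,p_n$ in $L^2(\sigma_t)$. Let $\Pi_t$ be the orthogonal projection onto $\mathbb P_m$ in this space and let $k_t$ be its kernel. Differentiation gives $f'(0)=n\int u\,\mathrm d\beta_m$ and
$$f''(t)=\frac12\iint(u(x)-u(y))^2k_t(x,y)^2\,\mathrm d\sigma_t\,\mathrm d\sigma_t\le\frac12\iint|x-y|^2k_t(x,y)^2\,\mathrm d\sigma_t\,\mathrm d\sigma_t.$$

The right hand side equals $\sum_{i,j}\|(1-\Pi_t)(x^{(i)}q_j)\|^2_{L^2(\sigma_t)}$ for any orthonormal basis $(q_j)$ of $\mathbb P_m$ in $L^2(\sigma_t)$. Choose one that extends a basis of $\mathbb P_{m-1}$. Then only the $nd/(m+d)$ elements of degree $m$ contribute, each at most $R^2$. Consequently
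$$f(t)\le2\log\Delta^*(\Omega)+tn\int u\,\mathrm d\beta_m+\frac{dR^2n}{2m}t^2. \tag{10}$$

Next let $0\le t\le m$ and $x\in\Omega$. On the body $x+(\Omega-x)/m\subset\Omega$ the function $e^{tu}$ varies at most by a factor $e^{2R}$. The Nikolskii inequality (3) on this body gives $p(x)^2e^{tu(x)}\le Cm^{3d}\int p^2\,\mathrm d\sigma_t$ for all $p\in\mathbb P_m$. Applying this to each of the $n$ arguments of the determinant yields
$$2\log\Delta(S)+tn\int u\,\mathrm d\nu_S\le f(t)+Cn\log m. \tag{11}$$

By (10) and (11),
$$\int u\,\mathrm d\nu_S-\int u\,\mathrm d\beta_m\le\frac{2\eta m+C\log m}t+\frac{Ct}m.$$
Choose $t=m(\eta+m^{-1}\log m)^{1/2}$. If this value exceeds $m$, the claim is trivial because $\operatorname{dist}\le2$. $\square$

Applied to Fekete points, for which $\eta=0$, the lemma and Section 2.2 show that
$$\operatorname{dist}(\beta_m,\mu_\Omega)\to0. \tag{12}$$

### 4.4 Decay of the distance to the equilibrium measure

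*Proof of Theorem 1.* Fix $0<\eta<1$ and put $t=e^\eta$. All $o(1)$ terms below are deterministic and are controlled by the rates in (A1)–(A3).

Apply Lemma 1 with $F=t^{-1}\Omega$ and $\theta=|F|\inf_F\rho$. By (A2), $L/D\to\infty$ and $\xi\to0$. By (A1), $\Lambda\le e^{o(mn)}$. Combine Lemmas 1 and 2 with (2) and (7). It follows that, with probability at least $1-2e^{-n}$, every nodal set $S$ contains $n$ points $S'$ with
$$\Delta(S')\prod_{x\in S'}|x|\ge e^{-(\eta+o(1))mn}\Delta^*(\Omega). \tag{13}$$

It remains to treat the samples outside $t\Omega$. To this end let $W=\sum_{y_k\notin t\Omega}\log(2|y_k|)$. By (A3),
$$\mathbb E\,e^W\le\Big(1+\int_{\mathbb R^d\setminus t\Omega}2|x|\rho(x)\,\mathrm dx\Big)^K=e^{o(n)}.$$
Hence $W\le\eta n$, except with probability $e^{-(\eta-o(1))n}$. In that case at most $2\eta n$ samples lie outside $t\Omega$, and the product in (13) is at most $(tR)^ne^{\eta n}=e^{o(mn)}$.

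Replace the points of $S'$ outside $t\Omega$ one at a time, each by a point of $\Omega$ that maximizes the determinant. The determinant is a polynomial of degree at most $m$ in each point. By (4), the replacements together therefore reduce $\Delta$ at most by a factor $e^{mW}\le e^{\eta mn}$. Then divide all points by $t$. By (2) and (13), the resulting set $S''\subset\Omega$ satisfies
$$\Delta(S'')\ge e^{-(3\eta+o(1))mn}\Delta^*(\Omega).$$
Lemma 3 with uniform $\sigma$ and (12) give $\operatorname{dist}(\nu_{S''},\mu_\Omega)\le C\sqrt\eta+o(1)$.

In passing from $S$ to $S''$, $o(n)$ points were deleted, at most $2\eta n$ were replaced, and the others were moved by at most $(t-1)R$. So $\operatorname{dist}(\nu_S,\nu_{S''})\le C\eta+o(1)$. Altogether, $e_D\le C(\Omega)\sqrt\eta+o(1)$ outside an event of probability $2e^{-n}+e^{-(\eta-o(1))n}$. Since $\eta$ is arbitrary and $n/D\to1$, the theorem follows. $\square$

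*Proof of Theorem 2.* By enlarging the constant it may be assumed that $D$ is large. Apply Lemma 1 with $F=\Omega$ and $\theta=2^d/\kappa$. Since $K\ge D^5$, it holds that $\xi\le CD^{-1/d}\le C/m$ and $\log\Lambda\le Cn\log K$. With probability at least $1-2e^{-n}$, every nodal set $S$ therefore contains $n$ points $S'$ with
$$\Delta(S')\ge K^{-Cn}\Delta^*(\Omega).$$
Notice that $\operatorname{dist}(\nu_S,\nu_{S'})\le C/m$. Lemma 3 with $\sigma=\mu_\Omega$ then yields $\operatorname{dist}(\nu_S,\beta_m)\le C\sqrt{\log K/m}$.

To estimate $\beta_m$, substitute $x^{(i)}=\cos\vartheta_i$, which turns $\mu_\Omega$ into the uniform distribution on $[0,\pi]^d$. With the Chebyshev basis, $\beta_m$ is the average over $|\alpha|\le m$ of the product measures with relative densities $\prod_{i:\alpha_i>0}(1+\cos2\alpha_i\vartheta_i)$. Each factor has mean one over each of its periods, which have length $\pi/\alpha_i$. So such a product measure is within distance $\sum_{i:\alpha_i>0}\pi/\alpha_i$ of $\mu_\Omega$. At most a fraction $d/(m+d)$ of the multi-indices has a given value of $\alpha_i$. Hence $\operatorname{dist}(\beta_m,\mu_\Omega)\le Cm^{-1}\log m$, which is absorbed in the bound. $\square$

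## 5 Analytical test cases

Three cases are considered. The first two concern Bayesian prediction, on a bounded and on an unbounded domain. The third shows what happens if the number of samples is outside the range of Theorem 1.

### 5.1 The adaptive quadrature rule

In iteration $i$ of the method of [9], the likelihood is replaced by its nearest neighbor interpolant on the set $X$ of all earlier nodes. Then $K_i$ new samples are drawn from the product of this interpolant and the prior $q$, and a rule is extracted that satisfies (1) on $\Phi_{D_i}$. Let $S_i$ be the nodes of this rule that have positive weight.

**Corollary 1.** *Let $q$ be a bounded density on a convex body $\Omega$ that is continuous and positive in the interior, and let the likelihood lie between two positive constants. Assume that $D_i$ is strictly increasing, $K_i/D_i\to\infty$, and $\log K_i=o(D_i^{1/d})$. Then almost surely $\nu_{S_i}\to\mu_\Omega$ weakly, regardless of the choices made during the reduction.*

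*Proof.* Translate $\Omega$ such that the origin is an interior point, and let $\kappa$ be the ratio of the two constants. The interpolant only takes values of the likelihood, so every normalized proposal lies between $q/\kappa$ and $\kappa q$. Moreover $\#X\le(D_i+1)^2$. Conditionally on the earlier iterations, (A1)–(A3) thus hold with deterministic rates. Theorem 1 and the Borel–Cantelli lemma complete the proof. $\square$

The assumption on the likelihood holds for instance for a continuous model with Gaussian noise. Asymptotically, the data then affect the weights but not the distribution of the nodes.

This also locates the model evaluations, since every node has positive weight in the iteration in which it is added. Let $D_i=2^i$ and let $U$ be a Borel set with $\mu_\Omega(\partial U)=0$. After $i$ iterations, the number of evaluations in $U$ lies between $(\mu_\Omega(U)-o(1))D_i$ and $(2\mu_\Omega(U)+o(1))D_i$, whatever the posterior probability of $U$ is.

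### 5.2 A Gaussian posterior

A Gaussian distribution has no boundary, but a finite number of samples creates one.

**Corollary 2.** *Let the samples have distribution $\mathcal N(\bar x,\Sigma)$ with $\Sigma$ positive definite, and let $X=\emptyset$. Assume that $K/D\to\infty$ and $\log K=o(Q)$. Then almost surely, for every sequence of implicit quadrature rules, the distribution of the points*
$$\frac{\Sigma^{-1/2}(x-\bar x)}{\sqrt{2\log(K/D)}},\qquad x\in S,$$
*converges weakly to the probability measure on the unit ball with density proportional to $(1-|z|^2)^{-1/2}$.*

*Proof.* Put $r=\sqrt{2\log(K/D)}$, so that $r\to\infty$. The density $\rho$ of the transformed samples satisfies
$$\frac KD\,\rho(z)=(2\pi)^{-d/2}r^d\,e^{r^2(1-|z|^2)/2}.$$
With $\Omega$ the unit ball, (A1) and (A2) are immediate. For $|z|\ge t>1$ it holds that $1-|z|^2\le-(1-t^{-2})|z|^2$, so the quantity in (A3) is $\mathcal O(1/r)$. Apply Theorem 1 and the Borel–Cantelli lemma. $\square$

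Hence the nodes are sparsest at the mode, and their spread is set by the number of samples. Drawing more samples for a rule of the same degree moves the model evaluations further into the tails.

### 5.3 The uniform distribution: effect of the number of samples

In this section Theorem 3 is proved. Its two conditions are sufficient by Theorem 1, so it remains to show that each of them is necessary.

#### 5.3.1 Too few samples

Assume that $K\le\lambda(D+1)$ along a subsequence, for some $\lambda\ge1$. Almost surely every rule has exactly $\min(K,D+1)$ nodes. To see this, fix the indices of a smaller non-empty set $S$ and condition on these samples. There is a non-constant $p\in\mathbb P_Q$ that vanishes on $S$, and (1) requires $\sum_kp(y_k)=0$. This has probability zero, since at least one sample is not in $S$.

For $U=\{x\in\Omega:x^{(1)}>1-a\}$ it follows that
$$\nu_S(U)\le\frac{\#(Y\cap U)}{\min(K,D+1)}.$$
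The expectation of the right hand side is at most $\lambda a/2$. If $e_D\to0$ in probability, then $\mu_\Omega(U)\le\lambda a/2$. This is false for small $a$, because $\mu_\Omega(U)$ is of order $\sqrt a$.

#### 5.3.2 Exponentially many samples

Assume that $K\ge e^{cQ}$ along a subsequence, for some $c>0$. A rule is constructed that has too many nodes in a small cube. The idea is to prescribe a fine grid in this cube and to confine all other nodes to a thin neighborhood of an algebraic hypersurface. None of the grid points can then be discarded.

Write $A\lesssim B$ if $A\le Q^CB$ for large $Q$, with $C$ depending only on $d$. Let $\|\cdot\|=\|\cdot\|_\Omega$ and $\mathcal Ip=\int p\rho\,\mathrm dx$. Put $\gamma=c/(8d)$ and $\tau=e^{-\gamma Q}$. With probability tending to one:

- (a) every point of $\Omega$ is within distance $\tau^4$ of a sample;
- (b) $|\mathcal I_Kp-\mathcal Ip|\le\tau\|p\|$ for all $p\in\mathbb P_Q$.

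Property (a) follows by dividing $\Omega$ into $\mathcal O(e^{cQ/2})$ equal cells of diameter at most $\tau^4$. For (b), expansion in an orthonormal basis and Chebyshev's inequality bound the probability of failure by $(D+1)/(K\tau^2)$. Both properties are assumed from now on. The construction has five steps.

*Step 1: the Gauss hyperplanes.* Let $s=\lfloor Q/2\rfloor+1$ and $r=Q-s$, so that $r<s$ and $2r\le Q$. Let $P_s$ be the Legendre polynomial with $P_s(1)=1$. The Christoffel–Darboux identity
$$s(P_s'P_{s-1}-P_sP_{s-1}')=\sum_{j<s}(2j+1)P_j^2\ge1$$
shows that
$$|P_s|+|P_s'|\gtrsim1\quad\text{on }[-1,1]. \tag{14}$$
By the Markov inequality, the zeros of $P_s$ have distance $\gtrsim1$ from $\pm1$. The corresponding Gauss weights are integrals of squared Lagrange polynomials, so by (3) they are $\gtrsim1$ as well.

Let $H=\{x\in\Omega:P_s(x^{(1)})=0\}$, and let $v\in\mathbb P_Q$ have degree less than $s$ in $x^{(1)}$. The Gauss rule in this coordinate is exact for $v$ and $v^2$. With the Nikolskii inequality, on $\Omega$ and on each hyperplane of $H$, this gives
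$$\|v\|\lesssim\|v\|_H,\qquad\text{and}\qquad\|v\|_H\lesssim\mathcal Iv\ \text{ if }v\ge0\text{ on }H. \tag{15}$$

*Step 2: the grid.* Fix $0<b\le1/(8d)$ so small that $db\log(12e/b^2)\le\gamma$, and let $\ell=\lfloor bQ\rfloor$. Divide $[0,b^2]$ into $2\ell+1$ equal intervals. By (14) and the Markov inequality on these intervals, each contains a point where $|P_s|\gtrsim1$. Choose such points $t_0,\dots,t_\ell$ in every second interval.

Then $|t_i-t_j|\ge|i-j|b^2/(3\ell)$, so on $[-1,1]$ the $j$-th Lagrange polynomial of these points is bounded by
$$\frac{(6\ell/b^2)^\ell}{j!\,(\ell-j)!}\le(12e/b^2)^\ell.$$
Let $Z=\{t_0,\dots,t_\ell\}^d$. Its tensor product Lagrange polynomials $l_z$ belong to $\mathbb P_r$ and satisfy $\|l_z\|\le1/\tau$.

By (a), for each $z\in Z$ there is a sample $z'$ with $|z'-z|\le\tau^4$. For large $Q$ these samples are distinct and form a set $Z'\subset U:=[-2b^2,2b^2]^d$.

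*Step 3: the hypersurface.* Define
$$\mathcal Lp=\mathcal I_Kp-\tau\sum_{z\in Z}p(z').$$
By (b), $|\mathcal Lp-\mathcal Ip|\lesssim\tau\|p\|$ on $\mathbb P_Q$. Hence (3) gives $\mathcal L(g^2)\gtrsim\|g\|^2$ for $g\in\mathbb P_r$. So there is a unique $\zeta\in\mathbb P_r$ such that $\omega(x)=P_s(x^{(1)})+\zeta(x)$ satisfies
$$\mathcal L(\omega g)=0\quad\text{for all }g\in\mathbb P_r. \tag{16}$$
Since $\mathcal I(P_s\zeta)=0$, it holds that $\|\zeta\|^2\lesssim\mathcal L(\zeta^2)=-\mathcal L(P_s\zeta)\lesssim\tau\|\zeta\|$. Therefore $\|\zeta\|\lesssim\tau$. Put
$$Y'=\{y\in Y:|\omega(y)|\le2\tau^3\}.$$

Let $x\in H$. By (14), $|P_s'(x^{(1)})|\gtrsim1$, whereas $\|P_s''\|\lesssim1$. Moving $x^{(1)}$ over a distance $\lesssim\tau$ in both directions therefore yields points of $\Omega$ where $\omega=\pm\tau^3$. By (a) and (3), there are samples $y^\pm\in Y'$ with
$$|y^\pm-x|\lesssim\tau,\qquad\tau^3/2\le\pm\omega(y^\pm)\le2\tau^3. \tag{17}$$

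*Step 4: positivity.* It is shown that $\mathcal Lp\ge0$ for every $p\in\mathbb P_Q$ that is non-negative on $Y'$. Apart from its leading term in $(x^{(1)})^s$, the polynomial $\omega$ only has terms of total degree less than $s$. Division by $\omega$ thus gives $p=\omega g+v$, where $g\in\mathbb P_r$ and where $v\in\mathbb P_Q$ has degree less than $s$ in $x^{(1)}$. Put $B=\tau^3\|g\|+\|v\|$. By (17) and (3), there is a number $0\le\delta\lesssim\tau B$ such that
$$0\le p(y^\pm)\le\omega(y^\pm)g(x)+v(x)+\delta\quad\text{for all }x\in H.$$

Choosing the sign opposite to that of $g(x)$ gives $v+\delta\ge\tau^3|g|/2\ge0$ on $H$. Applying (15) to $g$ and to $v+\delta$ yields $B\lesssim\mathcal Iv+2\delta$. With (16), it follows for large $Q$ that
$$\mathcal Lp=\mathcal Lv\ge(Q^{-C}-Q^C\tau)B\ge0.$$

By Farkas' lemma, $\mathcal L$ is a non-negative combination of evaluations at points of $Y'$. So on $\mathbb P_Q$ the functional $\mathcal I_K$ is a non-negative combination of evaluations at points of $Y'\cup Z'$. Carathéodory's theorem provides an implicit quadrature rule with $S\subset Y'\cup Z'$.

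*Step 5: the grid survives.* Fix $z\in Z$ and consider $p=\omega l_z\in\mathbb P_Q$. It vanishes on $Z\setminus\{z\}$ and satisfies $|p(z)|\gtrsim1$ and $\|\nabla p\|\lesssim1/\tau$. Hence
$$|p(z')|\gtrsim1,\qquad|p|\lesssim\tau^3\ \text{ on }Z'\setminus\{z'\},\qquad|p|\le2\tau^2\ \text{ on }Y'.$$
By (16), $|\mathcal I_Kp|=\tau\,|\sum_{y\in Z'}p(y)|\gtrsim\tau$. If $z'$ were not a node, then (1) would give $|\mathcal I_Kp|\lesssim\tau^2$, which is impossible for large $Q$. So $Z'\subset S$, and
$$\nu_S(U)\ge\frac{(bQ)^d}{(Q+1)^d}\ge\frac{b^d}2,\qquad\text{whereas}\qquad\mu_\Omega(U)\le(2b^2)^d\le\frac{b^d}4.$$

The set $U$ is closed and does not depend on $Q$. Hence along the subsequence $e_D$ exceeds a positive constant with probability tending to one. This completes the proof of Theorem 3. $\square$

## 6 Conclusions

The limit distribution of the nodes of the implicit quadrature rule has been determined in every dimension. If the number of samples grows faster than the number of nodes and subexponentially in the degree, all rules that can be extracted from the samples follow the equilibrium measure of the sampled region. This range is exact for the uniform distribution on a cube. Within this range, the freedom in the reduction can be used to retain earlier model evaluations, but not to concentrate the nodes where the posterior is large.

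The results concern growing degree in a fixed dimension, and they do not conflict with the concentration of nodes observed at low degree in [9]. Theorem 3 concerns the worst rule, so a particular algorithm may still follow the equilibrium measure for exponentially many samples. It is left open whether the rate in Theorem 2 is optimal and what the limit is if $K/D$ tends to a constant. Quasi-Monte Carlo points are not covered either, since Lemma 2 relies on the randomness of the sample moments.

## References

[1] M. Anthony and J. Shawe-Taylor. A result of Vapnik with applications. *Discrete Applied Mathematics*, 47:207–217, 1993.

[2] R. Bardenet and A. Hardy. Monte Carlo with determinantal point processes. *Annals of Applied Probability*, 30:368–417, 2020.

[3] E. Bedford and B. A. Taylor. The complex equilibrium measure of a symmetric convex set in $\mathbb R^n$. *Transactions of the American Mathematical Society*, 294:705–717, 1986.

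[4] F. Bělík, J. Chan, and A. Narayan. Efficient and robust Carathéodory–Steinitz pruning of positive discrete measures. arXiv:2510.14916, 2025.

[5] F. Bělík, A. Narayan, and J. Turnage. Constructive Tchakaloff results and well-conditioned quadrature through randomized least squares. arXiv:2609.09506, 2026.

[6] R. Berman, S. Boucksom, and D. Witt Nyström. Fekete points and convergence towards equilibrium measures on complex manifolds. *Acta Mathematica*, 207:1–27, 2011.

[7] T. Bloom, D. S. Lubinsky, and H. Stahl. What distributions of points are possible for convergent sequences of interpolatory integration rules? *Constructive Approximation*, 9:41–58, 1993.

[8] L. Bos, J.-P. Calvi, N. Levenberg, A. Sommariva, and M. Vianello. Geometric weakly admissible meshes, discrete least squares approximations and approximate Fekete points. *Mathematics of Computation*, 80, 2011.

[9] L. M. M. van den Bos, B. Sanderse, and W. A. A. M. Bierbooms. Adaptive sampling-based quadrature rules for efficient Bayesian prediction. arXiv:1907.08418, 2019.

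[10] L. M. M. van den Bos, B. Sanderse, W. A. A. M. Bierbooms, and G. J. W. van Bussel. Generating nested quadrature rules with positive weights based on arbitrary sample sets. *SIAM/ASA Journal on Uncertainty Quantification*, 8:139–169, 2020.

[11] Yu. A. Brudnyi and M. I. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Mathematics of the USSR-Izvestiya*, 7:345–356, 1973.

[12] T.-C. Dinh, X. Ma, and V.-A. Nguyên. Equidistribution speed for Fekete points associated with an ample line bundle. *Annales Scientifiques de l'École Normale Supérieure*, 50:545–578, 2017.

[13] S. W. Drury. Restrictions of Fourier transforms to curves. *Annales de l'Institut Fourier*, 35:117–123, 1985.

[14] X. Huang. Polynomial spaces are locally Paley–Wiener: spectral geometry and sampling redundancy. arXiv:2611.25844, 2026.

[15] C. Litterer and T. Lyons. High order recombination and an application to cubature on Wiener space. *Annals of Applied Probability*, 22:1301–1327, 2012.

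[16] S. Neumayer, M. Schäfer, and T. Ullrich. Random nodes with positive weights: Richter–Tchakaloff rules and optimal positive quadrature. arXiv:2610.32699, 2026.

[17] F. Piazzon, A. Sommariva, and M. Vianello. Caratheodory–Tchakaloff subsampling. arXiv:1611.02065, 2016.

[18] D. R. Wilhelmsen. A Markov inequality in several dimensions. *Journal of Approximation Theory*, 11:216–220, 1974.

[19] Y. Yomdin. Remez-type inequality for discrete sets. *Israel Journal of Mathematics*, 186:45–60, 2011.
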